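# AI Capacity under a Rademacher Complexity Constraint: Sharp Entropy Criteria for Vanishing Error

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study how much information a class of labelings with a given Rademacher complexity can carry through a noisy classifier with error tending to zero. Zhou's 1/2 criterion for this problem rests on an unspecified map from complexity to Shannon rate. We replace that map by exact formulas. First, for every binary-input channel with finitely many outputs, we find the optimal constant in the inequality between mutual information and Rademacher complexity. Second, we show that codes inside Hamming balls are optimal at small complexity exactly when the divergence between the two output laws exceeds one bit. Third, consider a classifier that flips labels with probability $p$ and has conditional entropy at most 1/2 bit. For complexity $r\le 1/2$, vanishing error at rate $R$ is possible if and only if $\ln 2-h(\frac{1-r}{2})\le R\le h(p+(1-2p)\frac r2)-h(p)$. Finally, for every symmetric channel and every complexity, we determine the largest rate within a factor 1.27.**

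*Impact Statement:* **Shannon capacity can overstate what coding achieves when the admissible labelings have low complexity. The criteria given here account for noise and complexity together, and they show when classification errors can be removed.**

## I. INTRODUCTION

In applications such as medical imaging, a trained classifier is applied to many items and mislabels some of them. If the true labels are known to follow one of the patterns in a given class, the class acts as an error-correcting code, and the mistakes may be removed by decoding all outputs together.

Learning theory measures such a class by its Rademacher complexity, and coding theory measures it by its rate. In this paper we ask which combinations of complexity, rate and classifier noise allow the error to tend to zero.

## II. BACKGROUND

Zhou [1] proposed to study this question through Shannon's coding theorem [2]. His main result, Theorem 2 of [1], assumes that the rate is an image $\phi(r)$ of the Rademacher complexity $r$, and that it lies between the conditional entropy and 1/2 bit. It asserts that Shannon's condition is then equivalent to a conditional entropy of at most 1/2 bit. The map $\phi$ is described only qualitatively, so the theorem does not say which rates can be decoded at a given value of $r$.

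The closest rigorous result is due to Barvinok and Samorodnitsky [3, Theorem 3.9]. With $h$ the binary entropy, they proved that every binary class of complexity $r$ and rate $R$ satisfies

$$\ln 2-h\Big(\frac{1-r}{2}\Big)\le R\le h\Big(\frac r2\Big).\tag{1}$$

Both bounds are asymptotically sharp. Thus the rate is not a function of the complexity, and (1) settles the problem without noise.

With noise, the inequalities we know of do not identify the optimal rate. Augeri's inequality [4, Proposition 2.4] implies a bound on the information through a binary symmetric channel that is linear in $r$, with a constant that is not optimized. Liu and Zadik [5] characterize Rademacher averages by a rate-distortion integral, up to universal constants. Related bounds for Gaussian width and Gaussian noise appear in [6], [7], [8]. Verdú [9] found the capacity per unit cost for costs that add over input letters. Rademacher complexity is a property of the whole codebook, so his theorem does not apply to it.

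Our converse combines two known devices. One is a coordinate-by-coordinate coupling, as in Marton [10]. Its particular form is a discrete analogue of the innovations process associated with Duncan's formula [11]. The other is the chain-rule comparison of two channels developed by Körner, Marton and Csiszár [12], [13]. To our knowledge, the resulting capacity formulas are new.

**Section III** gives the model and the classical facts that we use. **Section IV** contains the theorems and their proofs. **Section V** gives examples and states what remains open, and **Section VI** concludes.

## III. METHODOLOGY

Consider a clinic that must label $n$ scans as normal (0) or abnormal (1). We model the task in the following steps. Logarithms are natural, so one bit is $\ln 2$.

1) The true labeling belongs to a *class* $F$, which is a nonempty finite list of words in $\{0,1\}^n$. Its rate is $n^{-1}\ln|F|$. With $\sigma$ uniform on $\{-1,1\}^n$, its Rademacher complexity is
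$$r(F)=\frac1n\,\mathbb E\max_{x\in F}\sum_{i=1}^n\sigma_i(2x_i-1).$$

2) The classifier is a memoryless channel with finitely many outputs. On input $x_i$, its output $Y_i$ has law $W_{x_i}$, where $W_0\ne W_1$. This allows confidence scores and unequal false positive and false negative rates.

3) A decoder sees $Y=(Y_1,\dots,Y_n)$ and must identify a uniformly drawn entry of $F$. The *error* of $F$ is the least probability of failure.

4) The *AI capacity* $C(r)$ is the supremum of the limiting rates of sequences $F_n$ with $\limsup r(F_n)\le r$ and error tending to zero.

Put $W_q=(1-q)W_0+qW_1$. Let $J(q)$ be the mutual information of one channel use with a Bernoulli($q$) input, and let
$$D=\max\{\mathrm{KL}(W_1\|W_0),\ \mathrm{KL}(W_0\|W_1)\}=\max\{J'(0),-J'(1)\}.$$
The function $J$ is strictly concave, and for $0<\lambda<1$,
$$\mathrm{KL}(W_q\|W_\lambda)=J(\lambda)+J'(\lambda)(q-\lambda)-J(q).\tag{2}$$

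We also write $v(q)=q(1-q)$ and
$$K(t)=\ln2-h\Big(\frac{1-t}2\Big)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)},\qquad K^{-1}(s)=\max\{t\in[0,1]:K(t)\le s\}.$$
In particular $K^{-1}(s)=1$ for $s\ge\ln2$. For $|s|,|t|\le1$, the series gives
$$K(st)\le s^2K(t),\qquad t^2/2\le K(t)\le t^2\ln2.\tag{3}$$

A channel is *symmetric* if an involution of the outputs exchanges $W_0$ and $W_1$. The basic example is BSC($p$), which flips each label with probability $p<1/2$. For this channel $J(q)=h(p*q)-h(p)$, where $p*q=p+(1-2p)q$.

We use Fano's inequality and the following classical results.

**(F1) Constant-weight and superposition coding** [13]. For $0<\lambda<1$, there are classes whose words all have weight $\lfloor\lambda n\rfloor$, with rate tending to $J(\lambda)$ and error tending to zero. Further, let $U\le V$ be binary variables with means $0<\eta<\lambda$, and let $Z$ be the channel output on input $V$. The classes can be chosen so that each word dominates, coordinatewise, a word of an auxiliary list of weight $\lfloor\eta n\rfloor$ whose rate tends to $I(U;Z)$.

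**(F2) Random coding** [2], [14]. Let $0<R<J(1/2)$. A list of $\lceil e^{nR}\rceil$ independent uniform words has expected error tending to zero. Its expected normalized Hamming distance from a uniform word tends to $(1-K^{-1}(R))/2$. Equivalently, its expected complexity tends to $K^{-1}(R)$.

**(F3) Mrs. Gerber's lemma** [15]. If a binary $n$-vector has entropy $nh(u)$ with $u\le1/2$, then its output through BSC($s$) has entropy at least $nh(u*s)$.

For a product of two classes, rates and complexities are averaged in proportion to the lengths, and errors at most add. Hence $C$ is concave and nondecreasing on $[0,\infty)$. Shannon's theorem gives $C(1)=\max J$. By concavity,
$$r'<r\le1,\quad C(r')\ge R,\quad R<\max J\quad\Longrightarrow\quad C(r)>R.\tag{4}$$

## IV. THEORY AND ANALYSIS

We begin with two lemmas. The first reduces upper bounds on $C$ to an inequality about one coordinate, and the second supplies lower bounds.

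**Lemma 1:** Let $\Phi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that for each $\lambda\in(0,1)$ there is a number $\tau(\lambda)\in[0,1/\max(\lambda,1-\lambda)]$ such that every $[0,1]$-valued random variable $Q$ with mean $\lambda$ satisfies
$$\mathbb E\big[J(Q)+K(\tau(\lambda)(Q-\lambda))\big]\le\Phi\big(2\tau(\lambda)v(\lambda)\big).\tag{5}$$
Then, for every $n$, every class $F$ and every random input $X$ with values in $F$,
$$I(X;Y)\le n\,\Phi(r(F)).$$
Consequently $C(r)\le\Phi(r)$ for $r>0$.

**The proof** constructs Rademacher signs that are correlated with $X$. Put $\tau(0)=\tau(1)=0$. Having defined $\sigma_{<i}$, set
$$\lambda_i=\mathbb P(X_i=1\mid\sigma_{<i}),\qquad \tau_i=\tau(\lambda_i),$$
and draw $\sigma_i\in\{-1,1\}$ with
$$\mathbb E[\sigma_i\mid X,Y,\sigma_{<i}]=\tau_i(X_i-\lambda_i).$$
Then $\sigma$ and $Y$ are independent given $X$. Also $\mathbb E[\sigma_i\mid\sigma_{<i}]=0$, so $\sigma$ is uniform. Since $X\in F$,
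$$n\,r(F)\ge\sum_i\mathbb E[\sigma_i(2X_i-1)]=\sum_i\mathbb E[2\tau_iv(\lambda_i)].\tag{6}$$

Let $T_i=I(X;Y_{\ge i}\mid\sigma_{<i})$, so that $T_1=I(X;Y)$ and $T_{n+1}=0$. By conditional independence and the chain rule,
$$I(X;Y_{>i}\mid\sigma_{<i})=I(X,\sigma_i;Y_{>i}\mid\sigma_{<i})=I(\sigma_i;Y_{>i}\mid\sigma_{<i})+T_{i+1}.$$
Put $Q_i=\mathbb P(X_i=1\mid\sigma_{<i},Y_{>i})$. Then
$$\begin{aligned}T_i-T_{i+1}&=I(X;Y_i\mid\sigma_{<i},Y_{>i})+I(\sigma_i;Y_{>i}\mid\sigma_{<i})\\&=\mathbb E\,J(Q_i)+\mathbb E\,K(\tau_i(Q_i-\lambda_i)).\end{aligned}$$

Given $\sigma_{<i}$, the mean of $Q_i$ is $\lambda_i$. So (5) bounds the last line by $\mathbb E\,\Phi(2\tau_iv(\lambda_i))$, the cases $\lambda_i\in\{0,1\}$ being trivial. Sum over $i$, and apply Jensen's inequality and (6). The bound on $C$ follows from Fano's inequality. □

**Lemma 2:** Every class $F$ of rate $R$ satisfies $K(r(F))\le R$. If all its words have weight $\lambda n$, with $0<\lambda\le1/2$, then $r(F)=2\lambda t$ for some $t\in[0,1]$ with
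$$\lambda K(t)+(1-\lambda)K\Big(\frac{\lambda t}{1-\lambda}\Big)\le R.\tag{7}$$
Consequently, for each $\lambda\in(0,1/2]$, there is $t\in[0,1]$ that satisfies (7) with $R=J(\lambda)$ and has $C(2\lambda t)\ge J(\lambda)$.

**The proof** is the usual rate-distortion converse. Let $X=X(\sigma)$ attain the maximum in the definition of $r(F)$, and let $T$ be an independent uniform coordinate. Then
$$nR\ge I(\sigma;X)\ge\sum_iI(\sigma_i;X_i)\ge nI(\sigma_T;X_T).$$
With $m_a=\mathbb E[\sigma_T\mid X_T=a]$, we have
$$I(\sigma_T;X_T)=\mathbb E\,K(m_{X_T}),\qquad r(F)=\mathbb E[(2X_T-1)m_{X_T}].$$
The first claim follows because $K$ is even and convex. For the second, put $t=m_1$ and note that $\mathbb E\sigma_T=0$ forces $m_0=-\lambda t/(1-\lambda)$. For the third, apply the second to the codes of (F1) and take the upper limit of their values of $t$. □

We now determine the capacity per unit of complexity.

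**Theorem 1:** For every channel, put
$$\kappa=\frac{D}{2K^{-1}(D)}.$$
If $D<\infty$, then every random input $X$ with values in a class $F$ satisfies
$$I(X;Y)\le\kappa\,n\,r(F).\tag{8}$$
The constant is optimal for each channel. More precisely, and also when $D=\infty$,
$$\sup_{r>0}\frac{C(r)}r=\lim_{r\downarrow0}\frac{C(r)}r=\kappa.$$

**The proof of the upper bound.** Let $D<\infty$ and put $\psi(q)=J(q)/v(q)$. Since $J(0)=J(1)=0$, the integral formula for a second divided difference gives
$$\psi(q)=\iint_{s,t\ge0,\ s+t\le1}-J''(sq+t)\,ds\,dt,\qquad -J''(q)=\sum_y\frac{(W_1(y)-W_0(y))^2}{W_q(y)}.$$
The function $-J''$ is strictly convex, and therefore so is $\psi$. Its endpoint values are $J'(0)$ and $-J'(1)$. Hence $J(q)\le Dv(q)$.

Take $\tau=K^{-1}(D)$ for all $\lambda$. By (3), the left side of (5) is at most
$$D\,\mathbb E[Q(1-Q)+(Q-\lambda)^2]=Dv(\lambda)=\kappa\cdot2\tau v(\lambda).$$
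Lemma 1 with $\Phi(x)=\kappa x$ gives (8) and $C(r)\le\kappa r$.

**The proof of optimality.** Exchanging the two labels preserves complexity, so we may assume $J'(0)=D$. The number $t$ in Lemma 2 satisfies $K(t)\le J(\lambda)/\lambda\le D$. Hence $C(2\lambda K^{-1}(D))\ge J(\lambda)$. Divide by $2\lambda K^{-1}(D)$ and let $\lambda\to0$. □

Lemma 2, applied with either naming of the labels, shows that for $0<r\le1$,
$$C(r)\ge\max\{J(r/2),\,J(1-r/2)\}.\tag{9}$$
This rate is attained by codes inside a Hamming ball of radius $rn/2$. The next theorem decides when no other class does better at small complexity.

**Theorem 2:** For every channel the following hold.

A) If $D>\ln2$, then (9) is an equality for all sufficiently small $r>0$.

B) If $D\le\ln2$, then (9) is strict for all sufficiently small $r>0$.

C) If the channel is symmetric, then $C(r)=J(r/2)$ for every $r\in(0,1)$ such that $J'(r/2)\ge(1-r)(1+r)^2\ln2$.

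**The proof** starts with a sufficient condition for equality. Put $\rho=r/2$, and suppose that some $c\ge(1+2\rho)^2\ln2$ satisfies
$$J(q)\le J(\rho)+c\,(v(q)-v(\rho))\qquad\text{for all }q\in[0,1].\tag{10}$$
Define
$$\Phi(x)=J(\rho)+c(1-2\rho)(x/2-\rho),\qquad \tau=\min\{1+2\rho,\ 1/\max(\lambda,1-\lambda)\}.$$
Taking $q=0$ in (10) shows that $\Phi(0)\ge0$.

By (3), $K(\tau(Q-\lambda))\le c(Q-\lambda)^2$. So the left side of (5) is at most $J(\rho)+c(v(\lambda)-v(\rho))$, and (5) follows from
$$v(\lambda)-\rho^2\le(1-2\rho)\,\tau\,v(\lambda).$$
If $\tau=1+2\rho$, this inequality says $4v(\lambda)\le1$. Otherwise it says $(\min(\lambda,1-\lambda)-\rho)^2\ge0$. Lemma 1 and (9) now give $C(r)=J(\rho)$.

For A) and B), note that near $q=0$, each of $J(q)$ and $J(1-q)$ has the form $a\,q\ln(1/q)$ plus an analytic function, with $a\ge0$. Their difference therefore does not change sign near 0. After exchanging the labels if necessary, $J(q)\ge J(1-q)$ on some interval $[0,\lambda_1]$ with $0<\lambda_1<1/2$. In particular $J'(0)=D$. For $q\le1/2$, write $J(q)=g(v(q))$.

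A) We first show that $g''<0$ near 0.

- If $D<\infty$, strict convexity of $\psi$ and $\psi(0)\ge\psi(1)$ give $g''(0)=2\psi'(0)<0$.
- If $D=\infty$, then $a>0$, $J''(q)\sim-a/q$ and $J'(q)=O(\ln(1/q))$. The claim follows from $g''=((1-2q)J''+2J')/(1-2q)^3$.

Shrink $\lambda_1$ so that $g$ is concave on $[0,v(\lambda_1)]$. The maximum $D'$ of $\psi=J/v$ on $[\lambda_1,1-\lambda_1]$ is less than $D$. As $\rho\to0$, the slope $c=g'(v(\rho))$ tends to $D$. So for small $\rho$ it exceeds both $D'$ and $(1+2\rho)^2\ln2$.

If $\min(q,1-q)\le\lambda_1$, then $J(q)\le g(v(q))$, and (10) follows from concavity of $g$. The case $q=0$ gives $J(\rho)\ge cv(\rho)$. For all other $q$, (10) then follows from $J(q)\le D'v(q)\le cv(q)$.

B) Apply Lemma 2 with $\lambda=\rho$. Here $K(t)\le J(\rho)/\rho<D\le\ln2$, so $t<1$. For small $\rho$, (4) gives $C(2\rho)>J(\rho)$.

C) Let $\varepsilon=|W_1(Z)-W_0(Z)|/(W_1(Z)+W_0(Z))$, where $Z\sim W_{1/2}$. Pairing the outputs by the involution gives
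$$J(q)=\mathbb E\big[K(\varepsilon)-K(\varepsilon(1-2q))\big].\tag{11}$$
By its series, $K$ is a convex function of the square of its argument. Since $(1-2q)^2=1-4v(q)$, it follows that $J$ is a concave function of $v(q)$. Thus (10) holds for every $\rho$, with $c=J'(\rho)/(1-2\rho)$. □

For symmetric channels, we also use a second form of Lemma 1. Call $\delta\in[0,1]$ *admissible* at $\lambda\in(0,1/2]$ if
$$K\Big(\delta\,\frac{q-\lambda}{1-\lambda}\Big)\le\mathrm{KL}(W_q\|W_\lambda)\qquad\text{for all }q\in[0,1].\tag{12}$$
With $\tau=\delta/(1-\lambda)$, identity (2) then bounds the left side of (5) by $J(\lambda)$. By symmetry, the same $\tau$ serves at $1-\lambda$. So Lemma 1 applies whenever each $\lambda\in(0,1/2]$ has an admissible $\delta$ with
$$J(\lambda)\le\Phi(2\lambda\delta).\tag{13}$$

We can now give the exact form of the 1/2 criterion.

**Theorem 3:** Let the channel be BSC($p$) with $h(p)\le\frac12\ln2$, and let $0\le r\le1/2$. Every random input with values in a class of complexity at most $r$ satisfies
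$$H(Y)\le n\,h\big(p*\tfrac r2\big).\tag{14}$$
Moreover, there are classes with complexity tending to $r$, rate tending to $R$ and error tending to zero if and only if
$$\ln2-h\Big(\frac{1-r}2\Big)\le R\le h\Big(p*\frac r2\Big)-h(p).\tag{15}$$
The right side of (15) equals $C(r)$.

**The proof of necessity.** The left inequality is in Lemma 2. We prove (14) and the right inequality in three steps. Let $d$ denote binary relative entropy.

*Step 1: a number $\delta\in(0,1]$ is admissible at $\lambda$ if $K(\delta)\le G(\lambda)$, where $G(\lambda)=d(1-p\,\|\,p*\lambda)$.*

Put $y=p*\lambda\le1/2$, $b=(1-2p)(1-\lambda)$ and $u=(q-\lambda)/(1-\lambda)$. We must show that
$$f(u)=d(y+bu\,\|\,y)-K(\delta u)\ge0\qquad\text{on }[-\lambda/(1-\lambda),1].$$
We have $f(0)=f'(0)=0$ and $f(1)\ge0$. In the interior of the interval,
$$f''(u)=\frac{b^2}{(y+bu)(1-y-bu)}-\frac{\delta^2}{1-\delta^2u^2}.$$
Comparing the reciprocals of the two terms shows that $f''$ has the sign of
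$$\frac1{\delta^2}-\frac{y(1-y)}{b^2}-\frac{(1-2y)u}{b},$$
which is nonincreasing in $u$.

If $f''(0)$ were negative, we would get $f(1)<0$. Hence $f$ is convex up to some $u_0\in[0,1]$ and concave after it. On the convex part, $f\ge0$ because $f(0)=f'(0)=0$. On the concave part, $f\ge0$ because this holds at both endpoints.

*Step 2: the case $p=0.1101$.*

Put $\beta=J'(1/4)=0.642059\ldots$ and
$$\Phi(x)=\begin{cases}J(x/2),&x\le1/2,\\ J(1/4)+\beta(x/2-1/4),&x\ge1/2.\end{cases}$$
We verify (13). The function $G$ is convex and decreasing, and $G(0.275)=0.6979\ldots>\ln2$. So for $\lambda\le0.275$, the value $\delta=1$ is admissible, and (13) holds by concavity of $J$.

For $0.275\le\lambda\le1/2$, put
$$B(\lambda)=J(1/4)+\beta(\lambda-1/4)-J(\lambda),\qquad\delta=1-\frac{B(\lambda)}{\beta\lambda}.$$
The function $B$ is convex, and $0\le B(\lambda)\le\beta(\lambda-1/4)$. Thus $\delta\in(0,1]$, $\lambda\delta\ge1/4$ and $\Phi(2\lambda\delta)=J(\lambda)$. By Step 1, it remains to show that
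$$h\Big(\frac{B(\lambda)}{2\beta\lambda}\Big)+G(\lambda)\ge\ln2=0.69314\ldots\tag{16}$$

Concavity reduces (16) to ten evaluations. Let $B_t$ and $G_t$ be the tangent lines of $B$ and $G$ at a point $t$, and put
$$\Lambda_t(\lambda)=h\Big(\frac{B_t(\lambda)}{2\beta\lambda}\Big)+G_t(\lambda).$$
Wherever $B_t\ge0$, this is a lower bound for the left side of (16). On such an interval, the function $\lambda(\Lambda_t(\lambda)-\ln2)$ is concave. Indeed, it is the perspective of $h$ composed with an affine map, plus a quadratic with leading coefficient $G'(t)<0$. So it suffices to check the endpoints.

In the table, the four middle columns are rounded, and the last two are lower bounds. In each row, $B_t$ is positive on $[a,a']$.

| $[a,a']$ | $t$ | $B(t)$ | $B'(t)$ | $G(t)$ | $G'(t)$ | $\Lambda_t(a)$ | $\Lambda_t(a')$ |
|---|---|---|---|---|---|---|---|
| [0.275, 0.305] | 0.29 | 0.002254 | 0.11173 | 0.66832 | −1.9345 | 0.709 | 0.695 |
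| [0.305, 0.330] | 0.32 | 0.006818 | 0.19216 | 0.61242 | −1.7955 | 0.695 | 0.694 |
| [0.330, 0.355] | 0.34 | 0.011186 | 0.24449 | 0.57735 | −1.7120 | 0.694 | 0.695 |
| [0.355, 0.400] | 0.37 | 0.019679 | 0.32141 | 0.52773 | −1.5981 | 0.695 | 0.698 |
| [0.400, 0.500] | 0.43 | 0.043477 | 0.47111 | 0.43789 | −1.4032 | 0.698 | 0.704 |

All ten values exceed $\ln2$, which proves (16). Hence $I(X;Y)\le n\Phi(r(F))$ for this channel and every class $F$.

*Step 3: smaller $p$.*

Since $h(0.1101)=0.34672\ldots>\frac12\ln2$, the hypothesis gives $p<0.1101$. Choose $s<1/2$ with $p*s=0.1101$, and write $H(Y)=nh(u)$ with $u\le1/2$. Pass $Y$ through BSC($s$). Then (F3) and Step 2 give
$$h(u*s)\le h(0.1101)+\Phi(r(F)),$$
with $\Phi$ as in Step 2.

If $r(F)\le r\le1/2$, the right side is at most $h((p*\frac r2)*s)$. Hence $u\le p*\frac r2$, which is (14). If only $\limsup r(F_n)\le r$ is known, continuity gives $\limsup u_n\le p*\frac r2$. Since $I(X;Y)=H(Y)-nh(p)$, Fano's inequality yields $C(r)\le J(r/2)$.

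**The proof of sufficiency.** If $R=0$, then $r=0$, and a single word suffices. Otherwise, choose $\lambda\le r/2$ with $J(\lambda)=R$.

The codes of (F1) have vanishing error, rate tending to $R$ and complexity at most $2\lambda$. By (14) and Fano's inequality, their complexity tends to $2\lambda\le r$.

The random lists of (F2) have expected complexity tending to $K^{-1}(R)$. By Lemma 2, their complexity never exceeds $K^{-1}(R)+o(1)$, so it converges in probability. We can therefore select lists with vanishing error, rate tending to $R$ and complexity tending to $K^{-1}(R)\ge r$.

Products of these two families, with a suitable fixed ratio of lengths, have the required limits. □

For the remaining complexities and all symmetric channels, we have an explicit approximation.

**Theorem 4:** Let the channel be symmetric. For $0<\lambda\le1/2$, put
$$c(\lambda)=\frac{J'(\lambda)}{1-2\lambda},\qquad\delta(\lambda)=K^{-1}\big((1-\lambda)^2c(\lambda)\big),$$
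with $c(1/2)$ defined by continuity. Let $\Psi$ be the least nonnegative, concave, nondecreasing function on $[0,\infty)$ such that $\Psi(2\lambda\delta(\lambda))\ge J(\lambda)$ for all these $\lambda$. Then, for every $r>0$,
$$C(r)\le\Psi(r)\le1.27\,C(r).$$

**The proof of the first inequality.** As shown after (11), $J(q)\le J(\lambda)+c(\lambda)(v(q)-v(\lambda))$. By (2), this is the bound
$$\mathrm{KL}(W_q\|W_\lambda)\ge c(\lambda)(q-\lambda)^2.$$
For the BSC it is a known refinement of Pinsker's inequality [16]. Together with (3), it shows that $\delta(\lambda)$ is admissible. So (13) holds with $\Phi=\Psi$.

**The proof of the second inequality.** Put $L=2\ln2$. We first show that
$$J(\lambda)\le L\,v(\lambda)c(\lambda).\tag{17}$$
With $x=\varepsilon(1-2\lambda)$, formula (11) gives
$$J(\lambda)=\mathbb E[K(\varepsilon)-K(x)],\qquad v(\lambda)c(\lambda)=\mathbb E\Big[(\varepsilon^2-x^2)\frac{\operatorname{artanh}x}{2x}\Big].$$
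Since $K$ is convex in the square of its argument, for $\varepsilon>0$ we have
$$\frac{K(\varepsilon)-K(x)}{\varepsilon^2-x^2}\le\frac{K(1)-K(x)}{1-x^2}=\sum_{m\ge0}x^{2m}\int_0^1\frac{s^{2m}}{1+s}\,ds\le\ln2\sum_{m\ge0}\frac{x^{2m}}{2m+1}.$$
The last step is Chebyshev's integral inequality. The last series equals $\operatorname{artanh}(x)/x$, which proves (17).

Now take $t$ from Lemma 2. By (7), (3) and $\lambda\le1/2$,
$$J(\lambda)\ge K(t)\Big(\lambda+\frac{\lambda^2}{(1-\lambda)L}\Big)\ge K(t)\,\frac{\lambda}{1-\lambda}\cdot\frac{L+1}{2L}.$$
With (17), this gives
$$K(t)\le A^2(1-\lambda)^2c(\lambda),\qquad A=\sqrt{2L^2/(L+1)}\in(1,1.27).$$
By (3), $t\le A\delta(\lambda)$. Monotonicity and concavity of $C$ then give
$$J(\lambda)\le C(2\lambda t)\le A\,C(2\lambda\delta(\lambda)).$$
Thus $AC$ is one of the functions over which $\Psi$ is least, and $\Psi\le AC$. □

## V. EXAMPLES AND FUTURE WORK

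**A rate that Shannon's condition does not exclude.** Take $p=0.05$, $r=0.2$ and $R=0.4$ bit. The conditional entropy is 0.286 bit, so the numerical conditions on rate and entropy in [1] hold. The rate is below the Shannon capacity of 0.714 bit. It also lies within the range (1), whose upper end is 0.469 bit. Nevertheless, Theorem 3 gives $C(0.2)\approx0.298$ bit. By (14) and Fano's inequality, every sufficiently long class with these parameters has error above 1/4.

**A weak classifier.** For BSC($p$) we have $D=(1-2p)\ln\frac{1-p}p$, which crosses $\ln2$ at $p\approx0.223$. At $p=0.3$, Theorem 1 gives $\kappa\approx0.219$, while the slope of (9) at zero is $D/2\approx0.169$. So the formula of Theorem 3 does not extend to all noise levels.

**Errors on individual labels.** Assume the hypotheses of Theorem 3, with $p>0$. For *every* class of complexity at most $r$, there is a randomized decoder whose expected fraction of wrong labels, on each word of the class, is at most
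$$p\,J(r/2)/J(p).$$

To see this, fix a prior on the class and put $b_i=\mathbb P(X_i=1\mid Y_{<i})$. Given $Y_{<i}$, the best guess of $X_i$ from $Y_i$ fails with probability $\min\{p,b_i,1-b_i\}$. By concavity and symmetry of $J$, this is at most $pJ(b_i)/J(p)$. By (14),
$$\sum_i\mathbb EJ(b_i)=I(X;Y)\le nJ(r/2).$$
The minimax theorem gives a single decoder for all priors.

Thus the raw error rate $p$ can be reduced for every class when $r<2p$. This threshold is exact. The ball of radius $\lfloor pn\rfloor$ about the zero word has complexity at most $2p$. For each $\lambda<p$, it carries almost all the mass of the Bernoulli($\lambda$) product law, whose Bayes error per label is $\lambda$.

**The bound $r\le1/2$ in Theorem 3 cannot be raised to 0.56.** We show that for a symmetric channel and $0<\rho<1/2$,
$$\mathrm{KL}(W_1\|W_\rho)<\ln2\quad\Longrightarrow\quad C(2\rho)>J(\rho).\tag{18}$$

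Use the superposition codes of (F1) with $\lambda=\rho$. The auxiliary list has limiting rate
$$R_\eta=J(\rho)-(1-\eta)J\Big(\frac{\rho-\eta}{1-\eta}\Big).$$
As $\eta\to0$, we have $R_\eta/\eta\to J(\rho)+(1-\rho)J'(\rho)=\mathrm{KL}(W_1\|W_\rho)$.

Each word adds $(\rho-\eta)n+O(1)$ ones to an auxiliary word. By Lemma 2, the limiting complexity is therefore at most
$$2(\rho-\eta)+2\eta K^{-1}(R_\eta/\eta).$$
This is less than $2\rho$ for small $\eta$, and (4) gives (18). At $p=0.11$ and $\rho=0.28$, we have $h(p)<\frac12\ln2$, while the divergence in (18) is $0.688\ldots<\ln2$.

**What remains open.** We do not determine $C(r)$ exactly for all parameters. For the channels of Theorem 3, Lemma 2 shows that $C(r)$ equals the Shannon capacity once $r\ge1-2p$. The exact value is not determined throughout $1/2<r<1-2p$, although Theorem 4 applies there. It would be useful to know whether the converse of (18) holds, and to treat more than two labels.

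## VI. CONCLUSIONS

We have replaced the qualitative relation between Rademacher complexity and Shannon rate in [1] by coding theorems, and we have extended the sharp noiseless bounds of [3] to noisy classifiers. The main results are the following.

(1) For every binary-input channel with finitely many outputs, the capacity per unit of Rademacher complexity is exactly $D/(2K^{-1}(D))$. The corresponding information inequality holds at every length.

(2) Codes inside Hamming balls attain the capacity at all small complexities if and only if $D$ exceeds one bit.

(3) For a binary symmetric classifier with conditional entropy at most 1/2 bit, and for complexity at most 1/2, condition (15) is necessary and sufficient for the existence of classes with vanishing error.

(4) For every symmetric channel, an explicit curve gives the capacity at every complexity within a factor 1.27.
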